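# Randomized Updating for Certified Real-Time Model Predictive Control: Optimal Worst-Case Rates with First-Order Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely real-time Model Predictive Control can follow the ideal closed loop when one gradient evaluation takes a time $\tau_c$. The cost is smooth and strongly convex, the constraints enter through a smooth convex penalty with bounded multipliers, and the optimal solution is Lipschitz in the state. The plant has a constant input matrix and, if the time interval is infinite, an incrementally stable ideal loop. In the worst case over problems of arbitrary dimension, the smallest deviation achievable by a deterministic first-order controller is of order $\tau_c^{1/2}$. A constant updating period attains this order, and no state-dependent rule improves it, even for quadratic programs. A controller that re-solves randomly chosen past problems achieves a mean deviation of order $\tau_c^{3/4}$, which is optimal on the convex class. For every outcome of its draws, it meets its deadlines, respects box input constraints and keeps the $\tau_c^{1/2}$ bound.

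**Index Terms.** MPC, certification, randomization, oracle complexity.

## I. Introduction

Model Predictive Control (MPC) [1] defines its feedback through the exact solution of an optimization problem. An embedded processor delivers an approximate solution, and delivers it late. More iterations reduce the first error and increase the second, so the use of the available iterations is part of the control design.

Iteration bounds for the fast gradient method under input constraints were given in [2]. Alamir [3] treated general convex constraints by a penalty and included the duration $\tau_c$ of an iteration in the stability analysis. This led to a certified scheme whose precision, and hence updating period, depends on the state. It raises the following question: *for a given $\tau_c$, how close to the ideal closed loop can a controller stay, and is the state the right thing on which to base the choice of precision?*

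Real-time iterations and time-distributed optimization [4], [5] are analyzed through the size of the current optimization error. Karapetyan et al. [6] bound the distance to the ideal trajectory, for linearly convergent solvers, by adding the norms of these errors. Lower bounds are known for one constrained problem [7] and for pointwise tracking of a moving minimizer [8]. These results do not settle the question. The plant integrates its input, so an error can be compensated after it has been made.

**The first part of the paper** organizes this compensation. A few past instants are drawn at random, their problems are solved more precisely, and the differences are added to later inputs. The estimator comes from multilevel Monte Carlo [9], [10], which has been used to debias minimizers [11], [12], and from randomized integration of Lipschitz functions and differential equations [13], [14].

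The closest work is Jacot's multilevel Euler method [15], developed further in [16], for simulating a system whose drift is expensive to evaluate. At the solver costs relevant here, the bound of [15] gives error $\tau_c^{1/2}$ for an expected budget $1/\tau_c$. A controller faces additional requirements: the plant does not wait for an expensive sample, deadlines are hard, and the input saturates.

**The second part of the paper** proves lower bounds for all first-order controllers. It builds on Nesterov's chain construction [17], the hidden random directions of Woodworth and Srebro [18], and Bakhvalov's argument for quadrature (see [13]).

Under the assumptions of Section III, the contributions are as follows.

1. A controller is given whose deviation from the ideal trajectory is always $O(\tau_c^{1/2})$, and is $O(\tau_c^{3/4})$ in every $L^q$ norm, $q<\infty$. If projection onto the constraints is cheap, the bounds become $O(\tau_c)$ and $O(\tau_c^{3/2})$.
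2. In the worst case over all dimensions, the exponent $1/2$ is optimal for deterministic controllers, and $3/4$ is optimal for randomized ones.
3. The deterministic lower bound already holds for quadratic programs (QPs) with identity Hessian and state-independent constraints.

Section II states the problem and Section III gives the assumptions and preliminary results. Section IV presents the controller and Section V the lower bounds. The longer proofs are in the appendix.

## II. Problem Statement

Consider, for $0\le t\le T$ with $T\le\infty$, the plant
$$\dot z=F_0(t,z)+Bu,\qquad u\in\mathbb U, \tag{1}$$
where $\mathbb U\subset\mathbb R^{n_u}$ is a product of compact intervals. The time dependence of $F_0$ may represent unknown disturbances. The measured extended state is $x=(z,w)$, where $w(t)$ is a set-point whose future need not be known.

For $x$ in a set $\mathbb X$, the MPC problem is
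$$\min_{p\in\mathbb R^{n_p}}f_0(p,x)\quad\text{subject to}\quad\psi(p,x)=0, \tag{2}$$
where $\psi\ge0$ is a penalty, typically $\sum_i\max\{0,c_i(p,x)\}^2$. Its solution $p^{opt}(x)$ defines the feedback $\kappa(x):=Kp^{opt}(x)$, with $\|K\|\le1$. The ideal trajectory solves
$$\dot z^{opt}=F(t,z^{opt}),\qquad F(t,z):=F_0(t,z)+B\kappa(z,w(t)),\qquad z^{opt}(0)=z(0).$$

**Definition II.1.** A *first-order controller* knows $K$, $\mathbb U$, the constants of Section III and $p^{opt}(x(0))$, and observes $x(t)$. It learns about (2) only through calls that return $f_0$, $\psi$ and their gradients in $p$ at a pair $(p,x)$ of its choice. Calls are sequential and each lasts $\tau_c$. Other computations are free. The controller is *randomized* if it also uses random numbers, independent of $F_0$, $w$ and the problem.

This allows any rule for choosing the updating period, the precision and the penalty weight, as well as any hot start or state prediction. The aim is to make $\|z(t)-z^{opt}(t)\|$ small.

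## III. Assumptions and Preliminary Results

### A. Definitions and notation

A prime denotes the gradient in $p$. We write $a_+:=\max\{a,0\}$ and $\|X\|_q:=(\mathbb E\|X\|^q)^{1/q}$, and $\operatorname{sat}$ is the projection onto $\mathbb U$. All maps are measurable. The *filtered input error* is
$$\eta(t):=\int_0^te^{-(t-s)}\bigl[u(s)-\kappa(x(s))\bigr]ds.$$

**Definition III.1.** A deterministic solver $\mathcal H$ has the *certificate* $(N_0,\gamma)$ if the following holds for all $x\in\mathbb X$ and $\varepsilon\in(0,1]$. Given $p$ within $2\varepsilon$ of $p^{opt}(x)$, it returns a point $\mathcal H(p,x,\varepsilon)$ within $\varepsilon$ of $p^{opt}(x)$ after at most $N_0\varepsilon^{-\gamma}$ iterations of duration $\tau_c$.

### B. Working assumptions

**Assumption III.1.** For each $x\in\mathbb X$, the cost $f_0(\cdot,x)$ is $\mu_0$-strongly convex with $L_0$-Lipschitz gradient. The penalty $\psi(\cdot,x)$ is convex with $L_\psi$-Lipschitz gradient, and (2) is feasible.

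**Assumption III.2.** There is $\Lambda>0$ such that, for all $p$ and all $x\in\mathbb X$,
$$\langle f_0'(p^{opt}(x),x),\,p-p^{opt}(x)\rangle\ge-\Lambda\sqrt{\psi(p,x)}.$$

For convex constraints $c_i$, the KKT conditions show that any bound on the norm of a multiplier can serve as $\Lambda$. In [3] it is assumed that $\psi\ge\beta\operatorname{dist}(p,\{\psi=0\})^2$, and $D_0$ bounds $\|f_0'\|$ on the sublevel set of an admissible point. Projecting $p$ onto the admissible set then gives $\Lambda=D_0/\sqrt\beta$.

**Assumption III.3.** The maps $p^{opt}$ and $w$ are Lipschitz, and $\kappa(\mathbb X)\subset\mathbb U$. For some $r>0$, one has $(z,w(t))\in\mathbb X$ throughout the tube $\|z-z^{opt}(t)\|\le r$. In this tube, $F_0$ is bounded and uniformly Lipschitz in $z$.

It follows that $F$ is $L_F$-Lipschitz in $z$ in the tube, for some $L_F$. There is also $v>0$ such that $t\mapsto p^{opt}(x(t))$ is $v$-Lipschitz, under any admissible input, while $z$ stays in the tube.

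**Assumption III.4.** There is a function $k\ge0$ with $\Gamma:=\int_0^Tk<\infty$ and the following property. While it stays in the tube, any solution of $\dot\zeta=F(t,\zeta)+d(t)$, $\zeta(0)=z(0)$, satisfies
$$\|\zeta(t)-z^{opt}(t)\|\le\int_0^tk(t-s)\|d(s)\|\,ds.$$

For finite $T$ this always holds, with $k(t)=e^{L_Ft}$. For $T=\infty$ it is an incremental stability condition of the kind used in [6].

### C. Preliminary results

The first lemma is a standard penalty estimate (compare [3], [19]), written in the form needed here.

**Lemma III.1.** Under Assumptions III.1 and III.2, the fast gradient method applied to $f_0+\rho\psi$, with $\rho=\Lambda^2/(\mu_0\varepsilon^2)$, has the certificate
$$\gamma=1,\qquad N_0=10\bigl(\sqrt{L_0/\mu_0}+\Lambda\sqrt{L_\psi}/\mu_0\bigr).$$
If an iteration may include a projection onto the admissible set, the projected method has the certificate $\gamma=0$, $N_0=4\sqrt{L_0/\mu_0}$.

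*Proof.* See Appendix A.

The next lemma shows that the deviation is controlled by $\eta$, in which errors of opposite signs cancel.

**Lemma III.2.** Let Assumptions III.3 and III.4 hold. While $z$ and $\zeta:=z-B\eta$ stay in the tube, their distances to $z^{opt}(t)$ are both at most
$$\|B\eta(t)\|+(1+L_F)\int_0^tk(t-s)\|B\eta(s)\|\,ds.$$

*Proof.* Since $\dot\eta=-\eta+u-\kappa(x)$, one has $\dot\zeta=F(t,z)+B\eta$. This equals $F(t,\zeta)+d$ with $\|d\|\le(1+L_F)\|B\eta\|$. Apply Assumption III.4. $\square$

A corrected command may leave $\mathbb U$, and clipping it would bias the correction. We therefore carry the clipped amount forward, as in classical error feedback. Given a command $\hat u(t)=\hat u_i$ on $[ih,(i+1)h)$, the input on that interval is
$$u_i=\operatorname{sat}(\hat u_i+m_i),\qquad m_{i+1}=e^{-h}(m_i+\hat u_i-u_i),\qquad m_0=0. \tag{3}$$

**Lemma III.3.** Let $\hat Y(t):=\int_0^te^s[\hat u(s)-\kappa(x(s))]ds$. **If** $\kappa(x(s))\in\mathbb U$ and $\|\hat u(s)-\kappa(x(s))\|\le b$ on $[0,t]$, **then** under (3), in each component,
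$$|\eta(t)|\le e^{-t}\max_{s\le t}|\hat Y(s)|+bh.$$

*Proof.* See Appendix B.

## IV. The Algorithm

### A. The proposed controller

Let $\mathcal H$ have a certificate with $0\le\gamma\le1$. Let $h$ be the smallest positive multiple of $\tau_c$ such that
$$8N_0\tau_c\le h\,(4vh)^\gamma. \tag{4}$$
Thus $h=O(\tau_c^{1/(1+\gamma)})$ as $\tau_c\to0$. Set
$$\varepsilon:=4vh,\qquad\varepsilon_l:=2^{-l}\varepsilon,\qquad h_l:=3^lh,\qquad I_{l,j}:=[jh_l,(j+1)h_l),$$
and let $n$ be the largest integer with $h_n\le1$. Each level is twice as precise as the preceding one and runs a third as often.

**Algorithm 1.**

1. *Base task.* Start from $\bar p_0=p^{opt}(x(0))$. During $I_{0,i}$, compute $\bar p_{i+1}=\mathcal H(\bar p_i,x(ih),\varepsilon/4)$.
2. *Correction tasks, $l=1,\dots,n$.* For $t\in I_{0,i}$ define $p_0(t):=\bar p_i$ and
$$p_l(t):=\mathcal H(p_{l-1}(t),x(t),\varepsilon_l),\qquad\Delta_l(t):=K[p_l(t)-p_{l-1}(t)].$$
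Set $d_l=0$ on $I_{l,0}\cup I_{l,1}$. For each $j\ge0$:
   - draw $\sigma_{l,j}$ uniformly in $I_{l,j}$, independently of all other draws, and record $x$ and $p_0$ at that instant;
   - during $I_{l,j+1}$, compute $\Delta_l(\sigma_{l,j})$ by $l$ runs of $\mathcal H$;
   - during $I_{l,j+2}$, set $d_l(t)=\Delta_l(\sigma_{l,j})$.
3. *Output.* Apply (3) to $\hat u(t)=Kp_0(t)+\sum_{l=1}^nd_l(t)$.
4. *Scheduling.* Give each iteration to the pending job with the earliest deadline.

The base task is a constant-period MPC. The corrections share the same processor and require $O(\log(1/\tau_c))$ stored vectors.

### B. Certification

Let $C:=\sqrt{n_u}\,\|B\|\,(1+(1+L_F)\Gamma)$.

**Proposition IV.1.** **If** Assumptions III.1–III.4 hold and $\tau_c$ is small enough that $h\le1/3$, $\varepsilon\le1$ and $6C\varepsilon<r$, **then** Algorithm 1 has the following properties.

1. For every outcome of the draws, all jobs meet their deadlines, $u(t)\in\mathbb U$, and
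$$\|z(t)-z^{opt}(t)\|\le24\,Cvh\qquad\text{for all }t. \tag{5}$$
2. For every $t$ and every $q\ge2$,
$$\|z(t)-z^{opt}(t)\|_q\le280\sqrt q\;Cvh^{3/2}. \tag{6}$$

*Proof.* See Appendix C.

By Markov's inequality, the deviation at any given instant is $O(h^{3/2}\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$. Fixing the draws arbitrarily gives a deterministic constant-period controller that satisfies (5). Lemma III.1 yields these orders:

| Solver | Bound for every outcome | Mean deviation |
|---|---|---|
| Fast gradient with penalty | $\tau_c^{1/2}$ | $\tau_c^{3/4}$ |
| Projected fast gradient | $\tau_c$ | $\tau_c^{3/2}$ |

### C. Case of linear MPC

Linear MPC leads, up to terms independent of $p$, to
$$f_0=\tfrac12p^THp+(F_1x)^Tp,\qquad Ap\le B^{(0)}+B^{(1)}x,\qquad H\succ0. \tag{7}$$
Here $\mu_0=\lambda_{\min}(H)$, $L_0=\lambda_{\max}(H)$ and $L_\psi=2\|A\|^2$. The solution is continuous and piecewise affine [20], hence Lipschitz. Hoffman's error bound [21] provides a constant $\beta>0$ independent of $x$, so Assumption III.2 holds on every compact set of feasible states. What remains to be checked is that such a set contains the tube, that $\kappa$ takes values in $\mathbb U$, and Assumption III.4 if $T=\infty$.

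## V. Limits of Any Updating Strategy

The lower bounds use the plant
$$\dot z=-z+u,\qquad|u|\le1,\qquad z(0)=0,\qquad T=1, \tag{8}$$
and problems (2) that depend on $x$ only through $w$. They remain valid if the controller knows the set-point in advance and makes its $\lfloor1/\tau_c\rfloor$ calls before the plant starts.

### A. General convex problems

**Proposition V.1.** There is an absolute constant $L_*$ with the following property. For each $\tau_c\le1/4$ there is a family of problems, with $n_p=O(\tau_c^{-2})$ and the scalar set-point $w(t)=t$, such that:

1. Assumptions III.1–III.4 hold with $\mu_0=L_0=v=1$, $L_\psi=L_*$ and $\Lambda=2$. The constants of [3] can be taken as $\beta=1/2$ and $D_0=\sqrt2$. On bounded sets, $f_0$ and $\psi$ are Lipschitz in $w$, uniformly in $\tau_c$.
2. Every deterministic first-order controller has $|z(1)-z^{opt}(1)|\ge\tau_c^{1/2}/700$ on some member.
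3. Every randomized first-order controller has $\mathbb E|z(1)-z^{opt}(1)|\ge\tau_c^{3/4}/1500$ on some member.

*Proof.* See Appendix D.

**Corollary 1.** Consider (8) and all problems, of any dimension, satisfying the assumptions with $\mu_0=L_0=v=L_F=r=\Gamma=1$, $L_\psi=L_*$ and $\Lambda=2$. As $\tau_c\to0$, the minimax value of $\sup_{t\le1}\mathbb E|z(t)-z^{opt}(t)|$ is $\Theta(\tau_c^{1/2})$ for deterministic first-order controllers and $\Theta(\tau_c^{3/4})$ for randomized ones.

*Proof.* Combine Lemma III.1 with Propositions IV.1 and V.1. $\square$

### B. Case of QP problems

In the preceding family the constraints vary with the set-point. When they are fixed, one call can be useful for many set-points. This does not improve the deterministic exponent.

**Proposition V.2.** For each $\tau_c\le1/12$ there is a family of problems (7), with $H=I$, $B^{(0)}=0$, $B^{(1)}=0$, $n_p=O(\tau_c^{-3/2})$ and a set-point of dimension $O(\tau_c^{-1/2})$, such that:

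1. Assumptions III.1–III.4 hold with $L_\psi=12$, $\Lambda=2$ and $v=1$.
2. Every deterministic first-order controller has $|z(1)-z^{opt}(1)|\ge10^{-4}\tau_c^{1/2}$ on some member.

*Proof.* See Appendix E.

Algorithm 1 achieves $O(\tau_c^{3/4})$ uniformly on these QPs, so the separation holds within the form (7). In this family the multipliers are bounded uniformly in $\tau_c$, but no uniform $\beta$ is claimed.

**Remark V.1.** The hard programs are constructed directly, rather than from a stage cost for (8), and their dimension grows as $\tau_c\to0$. The bounds do not cover solvers that read or factorize the problem matrices. They also leave room for a state-dependent period to help on a particular problem.

## VI. Conclusion

On the class considered, choosing the solver precision from the state cannot improve the worst-case order $\tau_c^{1/2}$ of a constant period. Spending part of the processor time on randomly chosen past problems improves the mean deviation to the optimal order $\tau_c^{3/4}$, while retaining a deterministic certificate. The constants in (6) are crude, and no speed-up at a particular practical value of $\tau_c$ is claimed. Whether $3/4$ is also the optimal randomized exponent for (7) remains open.

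## Appendix

### A. Proof of Lemma III.1

Omit $x$, and let $p_\rho$ minimize $f=f_0+\rho\psi$. Put $d=\|p_\rho-p^{opt}\|$. Strong convexity of $f$ and of $f_0$, with Assumption III.2, gives
$$f_0(p^{opt})\ge f(p_\rho)+\tfrac{\mu_0}2d^2\ge f_0(p^{opt})+\mu_0d^2-\Lambda\sqrt{\psi(p_\rho)}+\rho\psi(p_\rho).$$
Hence $\mu_0d^2\le\Lambda^2/(4\rho)$, that is, $d\le\varepsilon/2$. The initial point $p$ is therefore within $5\varepsilon/2$ of $p_\rho$.

With $L=L_0+\rho L_\psi$, the $i$-th fast gradient iterate has objective gap at most $2L\|p-p_\rho\|^2/(i+1)^2$ [22, Theorem 4.4]. Its distance to $p_\rho$ is thus at most
$$2\sqrt{L/\mu_0}\,\|p-p_\rho\|/(i+1).$$
This is at most $\varepsilon/2$ for $i=\lfloor10\sqrt{L/\mu_0}\rfloor\le N_0/\varepsilon$. The same theorem covers the projected method, with $L=L_0$ and $p^{opt}$ in place of $p_\rho$. There, $\lfloor4\sqrt{L_0/\mu_0}\rfloor$ iterations halve the distance. $\square$

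### B. Proof of Lemma III.3

Work in one component. Let $Y(t)=e^t\eta(t)$, $Y_i=Y(ih)$, $\hat Y_i=\hat Y(ih)$ and $\omega_i=\int_{ih}^{(i+1)h}e^sds$. Since $\omega_{i+1}=e^h\omega_i$, induction in (3) gives $\hat Y_i-Y_i=\omega_im_i$.

For $t\in(ih,(i+1)h]$, let $\omega=\int_{ih}^te^sds$, and let $\bar\kappa$ be the mean of $\kappa(x(s))$ on $[ih,t]$ with weight $e^s$. This mean belongs to the saturation interval, so $u_i$ lies between $\bar\kappa$ and $\hat u_i+m_i$. Therefore $Y(t)=Y_i+\omega(u_i-\bar\kappa)$ lies between $Y_i$ and
$$\Bigl(1-\frac\omega{\omega_i}\Bigr)Y_i+\frac\omega{\omega_i}\hat Y_i+\bigl[\hat Y(t)-\hat Y_i\bigr].$$
At $t=(i+1)h$ this expression equals $\hat Y_{i+1}$. By induction, $|Y_i|\le\max_{j\le i}|\hat Y_j|$. For general $t$, the bracket has modulus at most $bhe^t$. $\square$

### C. Proof of Proposition IV.1

We first argue up to the first time at which $z$ or $z-B\eta$ reaches the boundary of the tube.

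*Deadlines.* A base job takes at most $4N_0\varepsilon^{-\gamma}$ iterations. A job of level $l$ takes at most $\sum_{i=1}^lN_0\varepsilon_i^{-\gamma}\le2^{l+1}N_0\varepsilon^{-\gamma}$. By (4), the processor utilization is at most
$$\frac{\tau_cN_0\varepsilon^{-\gamma}}h\Bigl(4+2\sum_{l\ge1}(2/3)^l\Bigr)\le1.$$
Preemptive earliest-deadline scheduling meets all deadlines for periodic tasks with deadlines equal to their periods and utilization at most one [23]. Release times are multiples of $\tau_c$, so no iteration is interrupted.

*Proof of (5).* The solution moves by at most $\varepsilon/4$ in one period. By induction, $\|\bar p_i-p^{opt}(x(ih))\|\le\varepsilon/2$. Consequently
$$\|p_l(t)-p^{opt}(x(t))\|\le\varepsilon_l\quad(l\ge0),\qquad\|\Delta_l(t)\|\le3\varepsilon_l\quad(l\ge1),$$
and $\|\hat u-\kappa(x)\|\le4\varepsilon$. Lemma III.3 bounds each component of $\eta$ by $4\varepsilon(1+h)\le6\varepsilon$. Lemma III.2 then keeps both trajectories within $6C\varepsilon<r$ of $z^{opt}$. The boundary is never reached, and (5) follows.

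*Proof of (6).* Fix $t$ and one component. Telescoping gives
$$\hat u-\kappa(x)=\bigl[Kp_n-\kappa(x)\bigr]+\sum_{l=1}^n(d_l-\Delta_l).$$
For $s\le t$, the first term contributes at most $\varepsilon_ne^t$ to $|\hat Y(s)|$.

Fix $l$ and define
$$W_j=\int_{I_{l,j+2}}e^{s}ds,\qquad X_j=\Delta_l(\sigma_{l,j})-\frac1{h_l}\int_{I_{l,j}}\Delta_l(s)\,ds.$$
Then
$$\int_{I_{l,j+2}}e^sd_l\,ds-\int_{I_{l,j}}e^s\Delta_l\,ds=W_jX_j+\int_{I_{l,j}}\Bigl(\frac{W_j}{h_l}-e^s\Bigr)\Delta_l\,ds.$$
On $I_{l,j}$ one has $0\le W_j/h_l-e^s\le3W_j$. The last integral therefore has modulus at most $9\varepsilon_lh_lW_j$.

For $s\le t$, sum this identity over the indices with $(j+3)h_l\le s$. What remains of $\int_0^se^{s'}(d_l-\Delta_l)ds'$ involves $\Delta_l$ on an interval of length at most $3h_l$, and $d_l$ on an interval of length at most $h_l$. Hence
$$\Bigl|\int_0^se^{s'}(d_l-\Delta_l)\,ds'\Bigr|\le M_l+21\varepsilon_lh_le^t,\qquad M_l:=\max_{s\le t}\Bigl|\sum_{(j+3)h_l\le s}W_jX_j\Bigr|.$$

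Condition on all draws at the other levels. The draw $\sigma_{l,j}$ does not affect the input before time $(j+2)h_l$. Thus $x$, $p_0$ and $\Delta_l$ on $I_{l,j}$ are determined by $\sigma_{l,0},\dots,\sigma_{l,j-1}$. The $X_j$ are therefore martingale differences, each conditionally confined to an interval of length $6\varepsilon_l$.

By Cauchy–Schwarz, $\sum W_j^2\le h_le^{2t}/2$. The maximal Hoeffding–Azuma inequality gives
$$\Pr(M_l\ge y)\le2\exp\bigl(-y^2/(9\varepsilon_l^2h_le^{2t})\bigr).$$
Integrating this tail yields $\|M_l\|_q\le3\sqrt q\,\varepsilon_l\sqrt{h_l}\,e^t$ for $q\ge2$.

Since $1/3<h_n\le1$,
$$\sum_{l=1}^n\varepsilon_l\sqrt{h_l}\le6.5\,\varepsilon\sqrt h,\qquad\sum_{l=1}^n\varepsilon_lh_l\le3\varepsilon_nh_n\le3\varepsilon\sqrt h,\qquad\varepsilon_n\le\sqrt3\,\varepsilon\sqrt h.$$
By Lemma III.3 and Minkowski's inequality, each component of $\eta(t)$ has $L^q$ norm at most
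$$(\sqrt3+63+4\sqrt h+20\sqrt q)\,\varepsilon\sqrt h\le70\sqrt q\,\varepsilon\sqrt h.$$
Hence $\|\eta(t)\|_q\le70\sqrt{n_uq}\,\varepsilon\sqrt h$ for all $t$. Lemma III.2 and Minkowski's integral inequality give (6). $\square$

### D. Proof of Proposition V.1

Let $N=\lceil\sqrt{2/\tau_c}\rceil\le2\tau_c^{-1/2}$. At most $N^2/2$ calls are completed by time 1. We divide the set-point range into $N$ cells. Each hides one bit, which changes the feedback by order $1/N$ and takes more than $N$ calls to read.

*One cell.* Fix a unit vector $\mathbf e\in\mathbb R^{n_y}$. Take a bit $\theta$ and an orthonormal frame $b_1,\dots,b_N$ orthogonal to $\mathbf e$. Put $\delta=1/(16N^{3/2})$, $y_0=\langle\mathbf e,y\rangle/\sqrt N$ and $y_i=\langle b_i,y\rangle$. Define
$$r_i=(y_{i-1}-y_i-\delta)_+\quad(1\le i\le N),\qquad r_{N+1}=\theta\,(y_N-\delta)_+,$$
$$R(y)=\Bigl[(\|y\|-1)_+^2+\sum_{i=1}^{N+1}r_i^2\Bigr]^{1/2}.$$
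The function $R$ is convex and $\sqrt5$-Lipschitz, $R(0)=0$, and $R^2$ has a 10-Lipschitz gradient.

Let $y^\theta$ be the projection of $\mathbf e$ onto the polyhedron where all $r_i$ vanish. This polyhedron contains 0, so $\|y^\theta\|\le1$ and $\|y^\theta-\mathbf e\|\le1$. The number $a_\theta=\langle\mathbf e,y^\theta\rangle$ does not depend on the frame.

For $\theta=1$, adding the constraints gives $a_1\le\sqrt N(N+1)\delta\le1/8$. For $\theta=0$, the point $\frac12(\mathbf e+N^{-1/2}\sum b_i)$ is feasible and at distance $2^{-1/2}$ from $\mathbf e$, so $a_0>1/4$. Thus
$$a_0-a_1\ge1/8. \tag{9}$$
The multipliers of the projection satisfy $\lambda_1=\sqrt N(1-a_\theta)$ and $\lambda_{i+1}=\lambda_i-y_i^\theta$, with $\lambda_{N+1}=0$ if $\theta=0$. By Cauchy–Schwarz, $|\lambda_i|\le\sqrt{2N}$, so $\|\lambda\|\le2N$. Therefore, for all $y$,
$$\tfrac12\|y-\mathbf e\|^2+2NR(y)\ge\tfrac12\|y^\theta-\mathbf e\|^2. \tag{10}$$

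*Hiding the frame from distant calls.* Let $\chi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Set
$$G=R+\chi(3\|y\|-7-R).$$
The map $(a,b)\mapsto a+\chi(b-a)$ is convex, with nonnegative partial derivatives that sum to one. Hence $G$ is convex and 3-Lipschitz. Moreover $G\ge R$, with equality for $\|y\|\le2$, and $G=3\|y\|-7$ for $\|y\|\ge11$.

The gradient of $G^2$ is Lipschitz with an absolute constant. This is clear for $\|y\|<2$ and for $\|y\|>11$. On $3/2<\|y\|<12$ one has $R\ge1/2$, so $R$ and $\|y\|$ are bounded and have locally Lipschitz gradients with absolute constants.

Put $G_s(y)=sG(y/s)$ for $s>0$, and $G_0(y)=3\|y\|$. Scaling preserves these Lipschitz constants. Since $G-3\|\cdot\|$ is Lipschitz and constant outside a fixed ball, $G_s(y)$ is also Lipschitz in $s\ge0$ with an absolute constant.

*The family.* Give each cell $[(j-1)/N,j/N]$ its own frame and bit $\theta_j$. Let $s=s(w)\le1/(2N)$ be the distance from $w$ to the nearest endpoint. For $p=(y,\xi)\in\mathbb R^{n_y}\times\mathbb R$, use the function $G$ of the cell containing $w$ to define
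$$f_0=\tfrac12\|y-s\mathbf e\|^2+\tfrac12(\xi+1)^2,\qquad\psi=\Phi(G_s(y),\xi),\qquad Kp=\langle\mathbf e,y\rangle,$$
where $\Phi(g,\xi)=\frac12(g-\xi)_+^2+\frac12(-g-\xi)_+^2$.

The function $\Phi$ is convex and nondecreasing in $g\ge0$, so $\psi$ is convex. To check smoothness, write $g=G_s(y)$ and $Q=G_s^2$. The derivative $\partial_\xi\psi$ is Lipschitz. Also $\nabla_y\psi=\omega\nabla Q$, where $\omega=\partial_g\Phi/(2g)\in[0,1]$, with $\omega=0$ when $g=0$. Since $\|\nabla Q\|\le6g$, at any two points
$$\|\omega_1\nabla Q_1-\omega_2\nabla Q_2\|\le\|\nabla Q_1-\nabla Q_2\|+6|g_1\omega_1-g_2\omega_2|+6|g_1-g_2|.$$
As $g\omega=\partial_g\Phi/2$ is Lipschitz, this gives an absolute constant $L_*$.

The admissible set is $\{\xi\ge G_s(y)\}$. Raising $\xi$ shows that $\beta=1/2$ is valid. The origin is admissible and $\|f_0'\|^2=2f_0$, which gives $D_0=\sqrt2$ and $\Lambda=2$.

At an admissible point, $\frac12(\xi+1)^2\ge\frac12+sR(y/s)$ if $s>0$. Together with (10) and $2Ns\le1$, this gives
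$$p^{opt}=(s\,y^{\theta_j},0),\qquad\kappa=s\,a_{\theta_j}.$$
At the cell endpoints $p^{opt}=0$. Thus $p^{opt}$ is 1-Lipschitz, its initial value reveals nothing, and item 1 holds. Moreover,
$$z^{opt}(1)=\sum_{j=1}^NW_ja_{\theta_j},\qquad W_j=\int_{(j-1)/N}^{j/N}e^{t-1}s(t)\,dt\ge\frac1{4eN^2}. \tag{11}$$

*A reference run.* Draw the frames independently and uniformly. In the reference run, the $\nu$-th call in the interior of a cell, for $\nu\le N$, is answered with $r_{\nu+1},\dots,r_{N+1}$ deleted from $R$. All other calls receive the true answer.

Consider such a $\nu$-th call. Its answer is the true one if $\|y/s\|>11$. It is also the true one if $|\langle b_i,y/s\rangle|<\delta/2$ for all $i\ge\nu$, because the deleted terms then vanish near $y/s$.

Before this call, the reference run has used only $b_1,\dots,b_{\nu-1}$ from this cell. Condition on those vectors, the other frames, the bits and the controller's random numbers. Each remaining $b_i$ is then uniform on the unit sphere of a space of dimension at least $n_y-N$. In dimension $d$, a coordinate of a uniform unit vector has modulus at least $t$ with probability at most $2e^{-dt^2/2}$. Hence, for any fixed bits, the real and reference runs differ with probability at most
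$$\pi=2N^3\exp\bigl(-(n_y-N)\delta^2/968\bigr).$$
Choose $n_y=O(N^4)$ so that $\pi\le10^{-4}\,2^{-N}N^{-3/2}$.

Call a cell *unread* if it receives at most $N$ calls in the reference run. At least $N/2$ cells are unread, and changing their bits does not change that run.

*Proof of item 2.* Since $2^N\pi<1$, there are frames for which the two runs agree for all bit vectors. Start with all bits zero, and then set the unread bits to one. The value $z(1)$ is unchanged. By (9) and (11), $z^{opt}(1)$ changes by at least $1/(64eN)$. One of the two errors is therefore at least $1/(128eN)\ge\tau_c^{1/2}/700$.

*Proof of item 3.* Draw the bits independently and uniformly. In the reference run, condition on the frames, the controller's random numbers, the set of unread cells and the bits of the other cells. The unread bits remain independent and fair. The error is then a constant plus a sum of at least $N/2$ independent signs, with coefficients at least $1/(64eN^2)$.

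By symmetry and Khintchine's inequality, its mean modulus is at least $\sqrt{N/6}/(64eN^2)$. Errors never exceed 2, so passing to the real run loses at most $2\pi$. The mean error is thus at least $N^{-3/2}/500\ge\tau_c^{3/4}/1500$. Some member of the family attains this average. $\square$

### E. Proof of Proposition V.2

Let $N$ be the smallest power of two with $N^2\ge12/\tau_c$. Then $16\le N\le7\tau_c^{-1/2}$, and at most $M=\lfloor N^2/12\rfloor$ calls are completed by time 1.

*The family.* Let $\mathcal P$ be the space of polynomials of degree less than $N^2$ with coefficients in $\mathbb R^N$, with the Euclidean norm of the coefficients. Let $Z$ be multiplication by the variable followed by truncation. Let $J$ embed $\mathbb R^N$ as the constant polynomials. Put
$$\vartheta=1-\frac1N,\qquad D=I-\vartheta Z,\qquad c^{-2}=\sum_{0\le i<N^2}\vartheta^{2i}\ge\frac N3.$$
A member of the family is specified by an isometry $V:\mathcal P\to\mathbb R^{N^3+M}$ and a $Z^*$-invariant subspace $\mathcal K\subset\mathcal P$, with orthogonal projector $P$. For $p=(a,y)$ and $w\in\mathbb R^N$, $\|w\|\le1/N$, it is
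$$\min\ \tfrac12\|a-w\|^2+\tfrac12\|y\|^2\quad\text{subject to}\quad a\ge0,\quad P(DV^*y-cJa)=0.$$
The output is $Kp=\langle\mathbf e,a\rangle$, where now $\mathbf e=N^{-1/2}(1,\dots,1)^T$. Writing each equality as two inequalities gives
$$\psi=\|(-a)_+\|^2+\|P(DV^*y-cJa)\|^2,$$
so $L_\psi=12$ is valid.

The solution is the projection of $(w,0)$ onto a cone. It is therefore 1-Lipschitz and positively homogeneous in $w$, and $\|(a-w,y)\|\le\|w\|$. There are multipliers $\lambda\in\mathcal K$ and $\nu\ge0$ with
$$y=VD^*\lambda,\qquad\nu=a-w+cJ^*\lambda.$$
Since $\|D^*\lambda\|\ge\|\lambda\|/N$, both have norm at most one. Hence $\Lambda=2$ is valid.

*Eliminating $y$.* Since $D^*\mathcal K=\mathcal K$, the equality constraint is equivalent to $PV^*y=cPD^{-1}Ja$. The smallest feasible $\|y\|^2$ is thus $a^TSa$, where
$$S=c^2(D^{-1}J)^*P(D^{-1}J).$$
The coefficients of $D^{-1}Ja$ are $\vartheta^ia$. Hence $0\preceq S\preceq I$, with $S=I$ when $\mathcal K=\mathcal P$. We claim that
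$$\operatorname{tr}S\le c^2\dim\mathcal K. \tag{12}$$
For an orthonormal basis $(\phi_\alpha)$ of $\mathcal K$, one has $\operatorname{tr}S=c^2\sum_\alpha\|\phi_\alpha(\vartheta)\|^2$. On the complex unit circle,
$$\sum_\alpha\|\phi_\alpha(\zeta)\|^2=\dim\mathcal K+2\sum_{i\ge1}\operatorname{Re}(\zeta^i)\operatorname{tr}\bigl((Z^*|_{\mathcal K})^i\bigr)=\dim\mathcal K,$$
because $Z^*|_{\mathcal K}$ is nilpotent. The left side is subharmonic in $\zeta$, so the maximum principle proves (12).

*Two indistinguishable members.* We build $V$ while answering the calls. Start with $\mathcal K_0=\operatorname{ran}J$ and any isometry on it. At the $i$-th call $(a,y)$, put
$$\phi=(V|_{\mathcal K_{i-1}})^*y,\qquad\mathcal K_i=\mathcal K_{i-1}+\mathbb RZ\phi.$$
If the space grows, map its new orthogonal unit direction to a unit vector orthogonal to the previous image and to all vectors $y$ queried so far.

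Elements of $\mathcal K_i$ have degree at most $i\le M$. Thus $Z^*Z\phi=\phi$, and $\mathcal K_i$ is $Z^*$-invariant. The residual $\varrho=D\phi-cJa$ belongs to $\mathcal K_i$. For the equality part of $\psi$, return the value $\|\varrho\|^2$ and the gradient $(-2cJ^*\varrho,\,2VD^*\varrho)$, both of which are already defined.

After the last call, extend $V$ to $\mathcal P$, again choosing new directions orthogonal to all queries. The dimension $N^3+M$ suffices. Now $V^*y=\phi$ for each call, so every answer is correct both for $\mathcal K=\mathcal P$ and for the last space $\mathcal K_i$. The controller produces the same $z(1)$ on these two members. The first has $S=I$. By (12), the second has
$$\operatorname{tr}S\le\frac3N(N+M)\le\frac N2.$$

*The set-point.* Let $g_1,\dots,g_N$ be an orthonormal Hadamard basis, with entries $\pm N^{-1/2}$. Divide $[0,1]$ into $2N$ equal intervals, one for each $g\in\{\pm g_j\}$. On the interval starting at $t_g$, let $w(t)=e^{-t_g}s(t)g$, where $s(t)$ is the distance to its nearest endpoint. This path is 1-Lipschitz, starts at 0 and has norm at most $1/N$. Extending $\kappa$ by homogeneity,
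$$z^{opt}(1)=W\sum_{j=1}^N[\kappa(g_j)+\kappa(-g_j)],\qquad W\ge\frac1{16eN^2}.$$

If $S=I$, the solution at $g$ has $a=g_+/2$, and the sum equals $N/2$. For general $S$, the condition $a\ge0$ and optimality over a cone give
$$\kappa(g)\ge g^Ta=\max_{b\ge0}\bigl[2g^Tb-b^T(I+S)b\bigr].$$
Choose $b=(\mathbf e+g)/4$ for $g$, and $b=(\mathbf e-g)/4$ for $-g$. Then
$$\kappa(g)+\kappa(-g)\ge\tfrac34-\tfrac18(\mathbf e^TS\mathbf e+g^TSg)\ge\tfrac58-\tfrac18g^TSg.$$
For the second member, the sum is therefore at least $5N/8-N/16=9N/16$. The two values of $z^{opt}(1)$ differ by at least $WN/16$. One of the two errors is at least $1/(512eN)\ge10^{-4}\tau_c^{1/2}$. $\square$
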